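# Principal-Agent Reinforcement Learning: Proving Convergence by Tracking the Last Change

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal can steer a self-interested agent through a Markov Decision Process (MDP) by paying for observable outcomes. Ivanov, Dütting, Talgam-Cohen, Wang and Parkes (2024) compute such payments by letting the two players optimize in turn. Their main theorem says that, for horizon $T$, this reaches a subgame-perfect equilibrium within $T+1$ iterations. We prove the theorem from two inequalities about one number, the last time step at which consecutive policies differ. No equilibrium of a subgame is ever considered. We state the tie-breaking convention that the original leaves implicit, and show that some convention is necessary. The same inequalities make each iteration a contraction in an ultrametric. A two-action example shows that $T+1$ is tight, and that the sup-norm contraction claimed alongside the theorem is false.

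## 1 Introduction

Contracts offer a way to influence an AI agent without controlling how it is trained. In a sequential task, the contract needed today depends on what the agent expects to be paid tomorrow, so the two parties' problems are coupled. Ivanov et al. (2024) handle this with a *meta-algorithm* that alternately solves the agent's MDP and the principal's MDP. Their learning methods build on its convergence to a *subgame-perfect equilibrium* (SPE), which is their Theorem 3.3.

Their proof identifies the meta-algorithm with backward induction. It characterizes SPE through subgames (Observation B.7), shows that one iteration extends an equilibrium from the proper subgames to the whole game (Lemma B.8), and treats one-state games (Corollary B.9). It then inducts over a growing family of subgames in equilibrium. The argument is not long, but every step reasons about the optimality of both players.

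This reasoning can be skipped. Once the agent's policy repeats, the two policies are best responses to each other by construction. It is therefore enough to show that the policies stop changing.

**Our Contribution.** We prove the theorem (Theorem 3.3) by following the last change. The agent changes its policy at time $t$ only if the principal has just changed at a *strictly later* time. The principal changes at time $t$ only if the agent has just changed at time $t$ or later. So the last change moves earlier with every iteration, and there are only $T+1$ time steps. The proof (Appendix A.1) uses no computation with payoffs or values, and neither existence nor uniqueness of SPE. It keeps the bound $T+1$, hidden actions, stochastic transitions, and arbitrary contract sets, discount factors and initial policies.

The remaining results are not needed for this proof. The same argument gives a contraction property (Theorem 3.4), and Proposition 3.5 marks the limits of both theorems. Section 4 treats several agents.

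### 1.1 Related Work

The model, the algorithm and the convergence theorem are due to Ivanov et al. (2024), whose proof is the only one we know. They also identified the essential feature of the model: the agent can respond to any current contract. Wu et al. (2024) use backward induction to compute least payments in a closely related model. Bollini et al. (2024) study a principal who commits in advance, which is a different solution concept.

Strategy revision in perfect-information games has its own literature. Brihaye et al. (2017) prove, by induction on a finite game tree, that subgame-improving updates terminate at SPE when preferences are acyclic. Schmid (2021) notes that iterated best responses yield optimal policies in zero-sum perfect-information games, provided the responses are subgame-perfect.

The principle behind our proof is classical. An iteration whose dependency graph is acyclic stabilizes in finitely many steps (Robert, 1986; see Gadouleau, 2023). Comparing signals by when they differ, so that causality becomes contraction, is standard in the semantics of timed systems (Matsikoudis and Lee, 2013). We apply this idea with time reversed, without invoking those theorems.

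## 2 Problem Setup

### 2.1 Hidden-Action Principal-Agent MDPs

We use the model of Ivanov et al. (2024). The states are partitioned by time into $S_0=\{s_0\},S_1,\dots,S_T$. There are finite sets $A$ of actions and $O$ of outcomes, a set $B\subseteq\mathbb R_{\ge0}^{O}$ of contracts, and a discount factor $\gamma\in[0,1]$.

In state $s\in S_t$ the principal offers a contract $b\sim\rho(s)$. The agent sees it and takes an action $a\sim\pi(s,b)$, which produces an outcome $o\sim\mathcal O(s,a)$. The agent earns $r(s,a)+b(o)$ and the principal earns $r^p(s,o)-b(o)$. According to $\mathcal T(s,o)$, the game then ends or moves to a state in $S_{t+1}$. It always ends after time $T$. Each player maximizes its expected discounted earnings.

### 2.2 Principal's and Agent's MDPs

A policy $\rho$ defines the *agent's MDP*. Its states are all pairs $(s,b)$, and action $a$ leads to $(s',b')$ with $o\sim\mathcal O(s,a)$, $s'\sim\mathcal T(s,o)$ and $b'\sim\rho(s')$. An indifferent agent favors the principal. That is, it maximizes the pair (own value, principal's value) lexicographically.

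A policy $\pi$ defines the *principal's MDP*. Its states are the states $s$, its actions are the contracts $b$, and its rewards and transitions are obtained by drawing $a\sim\pi(s,b)$.

A *best response* is a policy that is optimal from every state of the player's MDP. By Bellman's principle, a policy is optimal in this sense if and only if it always picks maximizers of the optimal Q-function, or equivalently of its own Q-function (Puterman, 1994, Chapter 4). For the agent, apply this twice: first to its own rewards, then to the principal's rewards over the surviving actions.

## 3 Purely Economic Setting

Both MDPs are known and are solved exactly. As in the original theorem, this presupposes that the best responses requested by the algorithm exist, which is automatic for finite $B$.

### 3.1 Subgame-Perfect Equilibrium (SPE)

The *$t$-tail* of an MDP is its restriction to the states at times $\ge t$.

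**Observation 3.1.** *The $t$-tail of the agent's MDP depends on $\rho$ only at times $>t$. The $t$-tail of the principal's MDP depends on $\pi$ only at times $\ge t$.*

Indeed, $\rho$ enters the agent's MDP only through the *next* contract $b'$, and $\pi(s,\cdot)$ enters the principal's MDP only at $s$.

**Definition 3.2.** A pair $(\rho,\pi)$ is an *SPE* if each policy is a best response to the other.

**Tie-breaking.** Ivanov et al. speak of *the* best responses $\pi^*(\rho)$ and $\rho^*(\pi)$, so a choice among optimal policies is implicit. We take this choice to be *consistent*: a player who faces the same tail in two consecutive iterations plays the same way on it.

Play never leaves a tail, so the tail determines which actions are optimal in it. Consistency therefore holds when optimal actions are unique. It holds under any *fixed rule* for picking from the set of optimal actions at a state, such as taking the first. It also holds if players keep their previous action whenever it is still optimal.

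The original proof relies on a convention too, since its Lemma B.8 assumes that the principal leaves solved subgames unchanged. Remark A.1 covers that assumption as well. With no convention the theorem is false (Proposition 3.5(c)).

### 3.2 Meta-Algorithm for Finding SPE

> **Algorithm 1** (Ivanov et al., 2024). Start from any $\rho_0$. In iteration $i=1,2,\dots$:
>
> 1. Let $\pi_i=\pi^*(\rho_{i-1})$ be the agent's best response to $\rho_{i-1}$.
> 2. Let $\rho_i=\rho^*(\pi_i)$ be the principal's best response to $\pi_i$.

For two policies of the same player, or two Q-functions, define their *last difference*

$$\ell(f,g)=\max\{t:\ f\text{ and }g\text{ differ somewhere at time }t\},$$

with $\ell(f,f)=-\infty$. Appendix A.1 proves the main theorem by showing that each iteration lowers this number.

**Theorem 3.3.** *In every principal-agent MDP with horizon $T$, and for every $\rho_0$, the pair $(\rho_{T+1},\pi_{T+1})$ is an SPE. Later iterations do not change it.*

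Let $Q_i(s,b)$ be the principal's optimal Q-function against $\pi_i$. Theorem 3.4 of Ivanov et al. asserts that the step $Q_i\mapsto Q_{i+1}$ is a contraction in the sup-norm. This becomes true after a change of metric, as we prove in Appendix A.2.

**Theorem 3.4.** *Under fixed tie-breaking rules, $Q_{i+1}=\mathcal HQ_i$ for an operator $\mathcal H$ that contracts the ultrametric $d=2^{\ell}$ by a factor of $1/2$.*

The examples in Appendix B show that neither statement can be strengthened in the obvious ways.

**Proposition 3.5.** *The following hold with two actions, two outcomes, $B=\mathbb R^2_{\ge0}$ and $\rho_0\equiv0$.*

*(a) For every $T\ge1$ there is a game in which, under fixed rules, none of the first $T$ iterations yields an SPE.*

*(b) For $T=3$, this game has $\|Q_2-Q_4\|_\infty>\|Q_1-Q_4\|_\infty$, where $Q_4=Q_5$ is the equilibrium Q-function. Hence an iteration is not a sup-norm contraction.*

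*(c) There is a game with $T=1$, and an inconsistent choice of best-response functions, for which no iteration yields an SPE.*

## 4 Extension to Multiple Agents

Ivanov et al. handle several agents by merging them into one player, which receives the vector of contracts and returns an equilibrium joint policy. Observation 3.1 remains true for the Markov game among the agents, because the current contracts are part of its state. Our proof never uses what a response optimizes. It therefore applies unchanged whenever the joint policy is selected consistently, for instance by solving the stage games from last to first with a fixed selection rule.

## 5 Conclusion

The meta-algorithm converges because the agent's policy at any time depends only on the principal's policy at later times. The proof also shows what early stopping guarantees. After $i\le T+1$ iterations the last $i$ time steps are solved exactly, while the error at earlier steps may have grown.

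# Appendix

## A Proofs (Section 3)

### A.1 The Last Change Moves Earlier (Proof of Theorem 3.3)

Let $i\ge1$. By Observation 3.1, if $\rho_i$ and $\rho_{i-1}$ agree at all times $>t$, the agent faces the same $t$-tail twice, so $\pi_{i+1}$ and $\pi_i$ agree on it. Likewise, if $\pi_{i+1}$ and $\pi_i$ agree at all times $\ge t$, so do $\rho_{i+1}$ and $\rho_i$. In symbols,

$$\ell(\rho_{i+1},\rho_i)\ \le\ \ell(\pi_{i+1},\pi_i)\ \le\ \ell(\rho_i,\rho_{i-1})-1.\tag{1}$$

Since $\ell(\rho_1,\rho_0)\le T$, the first two terms are at most $T-i$. For $i\ge T+1$ this is negative, so $\pi_{i+1}=\pi_i$ and $\rho_{i+1}=\rho_i$. Thus $\pi_{T+1}=\pi_{T+2}$ is a best response to $\rho_{T+1}$, and $\rho_{T+1}$ is a best response to $\pi_{T+1}$ by construction. ∎

**Remark A.1** (The convention in the original proof). Suppose only that the principal keeps its previous policy on any tail where that policy is still optimal. The agent may pick any best response. The same quantity still decreases.

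Let $t\ge\ell(\rho_i,\rho_{i-1})$. On the $t$-tail, $\pi_i$ and $\pi_{i+1}$ solve the same MDP, so they have the same pair of values at every $(s,b)$. The second entry of this pair is the Q-function of $\rho_i$. The policy $\rho_i$ picks its maximizers, being optimal against $\pi_i$. So $\rho_i$ is also optimal against $\pi_{i+1}$ on the tail, and is kept there. This gives $\ell(\rho_{i+1},\rho_i)\le\ell(\rho_i,\rho_{i-1})-1$, and hence $\ell(\rho_{T+1},\rho_T)\le0$. Therefore $\rho_T$ and $\rho_{T+1}$ define the same agent's MDP, and $(\rho_{T+1},\pi_{T+1})$ is an SPE.

### A.2 Contraction in the Ultrametric (Proof of Theorem 3.4)

If $f$ and $h$ differ at some time, one of them differs from $g$ at that time. So $d(f,h)\le\max\{d(f,g),d(g,h)\}$, and $d$ is an ultrametric, with $2^{-\infty}=0$.

For $Q$ whose maxima over contracts are attained, let $\rho_Q(s)$ be the maximizer of $Q(s,\cdot)$ chosen by the principal's rule. Let $\mathcal HQ$ be the principal's optimal Q-function against $\pi^*(\rho_Q)$. Then $Q_{i+1}=\mathcal HQ_i$. A tail determines the optimal Q-function on it and, under a fixed rule, the chosen policy. Observation 3.1 therefore gives

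$$\ell(\mathcal HQ,\mathcal HQ')\le\ell\big(\pi^*(\rho_Q),\pi^*(\rho_{Q'})\big)\le\ell(\rho_Q,\rho_{Q'})-1\le\ell(Q,Q')-1.$$

Exponentiating proves the claim. ∎

## B Examples (Proof of Proposition 3.5)

### B.1 A Chain of Tasks

The states are $s_0,\dots,s_T$, and $\gamma=1$. The agent can *work*, which costs $1$ and always succeeds, or *shirk*, which is free and succeeds with probability $1/2$. Success earns the principal $5$ and leads to the next state, if there is one. Failure earns nothing and ends the game. A contract $(x,y)$ pays $x$ for success and $y$ for failure. The principal picks the lexicographically smallest optimal contract.

Let $U_i(t)$ be the agent's optimal value at $s_t$ against $\rho_i$, and let $W_i(t)$ be the principal's against $\pi_i$. Both are nonnegative, and we set both to $0$ at $t=T+1$. Put

$$\theta_i(t)=2-U_{i-1}(t+1),\qquad K_i(t)=5+W_i(t+1).$$

With continuation value $u$, working gives the agent $x+u-1$ and shirking gives $(x+u+y)/2$. So in iteration $i$ working is weakly better exactly when $x-y\ge\theta_i(t)$.

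Assume inductively that $\rho_{i-1}$ pays at most $2$ for success and nothing for failure. The principal's continuation value $w$ under $\rho_{i-1}$ is then nonnegative. At a tie, work gains the principal $(5+w-\theta_i(t))/2>0$, so the agent works. Hence

$$Q_i(s_t,(x,y))=\begin{cases}K_i(t)-x&\text{if }x-y\ge\theta_i(t),\\ (K_i(t)-x-y)/2&\text{otherwise.}\end{cases}\tag{2}$$

Since $\theta_i(t)\le2$ and $K_i(t)-2>K_i(t)/2$, the principal offers $(x_i(t),0)$ with $x_i(t)=\max\{\theta_i(t),0\}\le 2$. This closes the induction. Finally,

$$U_i(t)=\varphi\big(x_i(t)+U_i(t+1)\big),\qquad \varphi(z)=\max\{z-1,\,z/2\}.\tag{3}$$

### B.2 Meta-Algorithm May Need $T+1$ Iterations (Part (a))

We claim that for $0\le i\le T$,

$$U_i(t)=1\ \text{ for }T-i<t\le T,\qquad e_i:=U_i(T-i)\in[0,2]\setminus\{1\}.$$

This holds for $i=0$, where $e_0=0$. Suppose it holds for some $i<T$. Then $x_{i+1}(t)$ equals $2$ at $t=T$, equals $1$ for $T-i\le t<T$, and equals $2-e_i$ at $t=T-i-1$. By (3), $U_{i+1}(t)=\varphi(2)=1$ for $T-i\le t\le T$, and $e_{i+1}=\varphi(3-e_i)$. The function $\varphi$ maps $[1,3]$ injectively into $[0,2]$, and $3-e_i\ne2$. The claim follows.

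Now let $1\le i\le T$. At $s_{T-i}$ the policy $\pi_i$ uses the threshold $2-e_{i-1}\ne1$, while a best response to $\rho_i$ uses $2-U_i(T-i+1)=1$. So $(\rho_i,\pi_i)$ is not an SPE. ∎

### B.3 Meta-Algorithm May Increase the Sup-Norm Error (Part (b))

For $T=3$ the recursions give the following values, listed for $t=0,1,2,3$.

| $i$ | $\theta_i$ | $K_i$ |
|---|---|---|
| 1 | $(2,2,2,2)$ | $(14,11,8,5)$ |
| 2 | $(-1,0,1,2)$ | $(17,12,8,5)$ |
| 4 and 5 | $(1,1,1,2)$ | $(16,12,8,5)$ |

Where $\pi_1$ and $\pi_4$ agree, (2) gives $|Q_4-Q_1|\le2$. They disagree only when $t\le2$ and $1\le x-y<2$. There $\pi_4$ works and $\pi_1$ shirks, so

$$0<Q_4-Q_1=K_4(t)-\frac{K_1(t)}2-\frac{x-y}2\le16-7-\frac12=\frac{17}2.$$

At $s_0$ with the zero contract, however, $Q_2=17$ and $Q_4=8$. Thus

$$\|Q_2-Q_4\|_\infty\ge9>\tfrac{17}2\ge\|Q_1-Q_4\|_\infty.$$

No sup-norm contraction can send $Q_1$ to $Q_2$ and fix $Q_4$. ∎

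The original contraction argument appeals to a converse of Banach's theorem. Such a converse supplies *some* metric in which a map contracts, and this need not be the sup-norm.

### B.4 Meta-Algorithm May Cycle Without a Tie-Breaking Convention (Part (c))

Take $T=1$ and lower the reward for success at $s_1$ to $4$. At $s_1$ the contracts $(0,0)$ and $(2,0)$ are now both optimal, each giving the principal $2$. They give the agent $0$ and $1$, so they induce the thresholds $2$ and $1$ at $s_0$. Offered $b=(3/2,0)$ at $s_0$, the agent strictly prefers to shirk in the first case and to work in the second.

Let $\rho^*(\pi)$ offer $(2,0)$ at $s_1$ if $\pi$ shirks at $(s_0,b)$, and $(0,0)$ otherwise, and let it act optimally at $s_0$. This is a best response in every iteration. But if $\pi_i$ shirks at $(s_0,b)$, every best response to $\rho_i$ works there, and if $\pi_i$ works, every best response shirks. So $(\rho_i,\pi_i)$ is never an SPE. ∎

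Fixing either contract at $s_1$ gives an SPE, in which the principal's utility is $5$ or $6$ respectively. The uniqueness of equilibrium values asserted in Lemma B.12 of Ivanov et al. (2024) therefore fails in this game, and cannot replace a tie-breaking convention.
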